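# Network Embeddings Learned via Subsampling: Sharp Dependence on the Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as DeepWalk and LINE embed a network by minimizing a cross-entropy loss over random subsamples. For graphons with degrees of order $\nu$, Davison and Austern (2023) showed that the Gram matrix of $d$-dimensional embeddings approaches a limiting kernel, with stochastic error $(d^3/\nu)^{1/4}$. We study the same unpenalized estimator. In a trimmed Huber distance, we prove that its stochastic error is $(d/\nu)^{1/2}$ up to logarithmic factors, with a matching lower bound for every global minimizer. In their mean absolute error, we replace their rate by its square or better. Both results allow the inner product to be misspecified. For Krein inner products, we show that consistency gives way to memorization at $d\asymp\nu$, with no logarithmic gap. Finally, we show that the limiting kernel can fail to exist, and prove a rate for the fitted probabilities which does not need it.

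## 1 Introduction

Many prediction tasks on networks begin by assigning a vector $\omega_i\in\mathbb R^d$ to each vertex. DeepWalk (Perozzi et al., 2014), LINE (Tang et al., 2015) and node2vec (Grover and Leskovec, 2016) learn these vectors from small random pieces of the graph. Sampled edges pull vectors together and sampled non-edges push them apart.

Davison and Austern (2023), henceforth DA, placed such methods in one framework and described their limit on sparsified exchangeable graphs. Their main result (Theorems 10, 12 and 19 there) says that the similarities between learned vectors approach a kernel evaluated at the latent variables. It requires $d^3\ll\nu$, where $\nu$ is the order of the average degree. We strengthen it in three ways.

a) We prove a squared-error bound whose stochastic term is $d/\nu$ up to logarithms. It needs no smoothness, no penalty and no dimension-free bound on the similarities.

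b) We show that every minimizer pays this term, up to logarithms. For Krein inner products we also locate the dimension at which consistency ends.

c) We remove the regularity assumptions on the limiting kernel, at the price of a slower rate for the fitted probabilities.

### 1.1 Motivation

Stochastic gradient descent over subsamples $S(\mathcal G_n)$ of a graph with adjacency matrix $(a_{ij})$ targets the empirical risk

$$
\mathcal R_n(\Theta)=\sum_{i\ne j}\mathbb P\big((i,j)\in S(\mathcal G_n)\mid\mathcal G_n\big)\,\ell(\Theta_{ij},a_{ij}),\qquad \Theta_{ij}=B(\omega_i,\omega_j). \tag{1}
$$

Here $\ell$ is the cross-entropy loss, $B$ is a bilinear form and $\omega_i\in[-A,A]^d$. Three questions about its minimizers are left open by DA.

**Q1.** There are $nd$ parameters and about $n\nu$ edges. Is the squared error of order $d/\nu$?

**Q2.** How large can $d$ be before the embeddings stop estimating the model?

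**Q3.** What is learned when the population risk has no bounded minimizer?

The difficulty is that $|\Theta_{ij}|$ can be as large as $A^2d$, where the loss is almost flat or almost linear. Large entries cannot simply be truncated when the inner product is misspecified. In that case the limit is determined by positive semidefiniteness, which truncation destroys.

### 1.2 Overview of results

The table compares mean absolute errors of the Gram matrix for random walk sampling. Each bound is optimized over $d$, and logarithms are omitted.

| Setting | DA | This paper |
|---|---|---|
| Block model | $\nu^{-1/4}$ | $\nu^{-1/2}$ |
| Krein product, Lipschitz graphon | $\nu^{-1/10}$ | $\nu^{-1/3}$ |
| Definite product, Lipschitz limiting kernel | $\nu^{-1/8}$ | $\nu^{-3/8}$ |
| Definite product, bounded measurable limiting kernel | no result | $\nu^{-1/4}$ |

Our Krein rate uses equally many positive and negative coordinates, so the signature does not depend on the unknown spectrum. The main new tool is a deviation bound for low-rank matrices with large entries (Proposition 13). It deletes a few vertices instead of truncating entries, and so preserves positive semidefiniteness.

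### 1.3 Related works

The closest later result is by Davison, Morgan and Ward (2024). For block models and embeddings of bounded Euclidean norm, they obtain mean squared error $O_p((\max\{d,\log n\}/\nu)^{1/2})$. Our rate is the square of this, up to logarithms. They also treat second-order walks, which we do not. Davison (2022) proves $L^2$ consistency for penalized embeddings with bounded similarities. Zhang and Tang (2021) analyze a matrix factorization surrogate for node2vec. Lin et al. (2021) study limits and convex relaxations of random walk objectives.

Rates linear in the rank are known for correctly specified logistic matrix models (Klopp et al., 2015; Ma et al., 2020). Their constants grow exponentially with the bound on the logits, which here is $A^2d$. Li et al. (2023) and Tian et al. (2026) give entrywise limit theory for correctly specified latent space models of fixed dimension.

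Several of our ingredients have earlier sources. Measuring a semidefinite matrix by its trace times its largest diagonal entry comes from the regret bounds of Hazan et al. (2012). Counting sign patterns of low-rank matrices follows Srebro et al. (2004). Our lower bound uses Gaussian sign rounding, as in Goemans and Williamson (1995), with a sine correction as in Krivine's proof of Grothendieck's inequality.

### 1.4 Notation and nomenclature

We write $\sigma(y)=(1+e^{-y})^{-1}$ and $\operatorname{Ent}(p)$ for the binary entropy. The Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(\sigma(y))$ is $\operatorname{kl}(p,y)$. For $V\subseteq[n]$, put

$$\operatorname{Av}_V[x]=n^{-2}\sum_{i,j\in V,\ i\ne j}x_{ij},\qquad \operatorname{Av}=\operatorname{Av}_{[n]}.$$

Products inside an average are entrywise, and kernels there are evaluated at $(\lambda_i,\lambda_j)$.

Let $\psi(x)=\min\{x^2,|x|\}$. This function is 2-Lipschitz and satisfies

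$$\psi(x+y)\le2\psi(x)+2\psi(y),\qquad x^2\le t\,\psi(x)\quad\text{if }|x|\le t,\ t\ge1. \tag{2}$$

Kernels are symmetric functions on $[0,1]^2$. "Piecewise" refers to the rectangles of a fixed partition of $[0,1]$ into $\kappa$ intervals. Hölder exponents lie in $(0,1]$, and Hölder constants do not depend on $n$. The positive constants $c,C$ depend only on the constants in the assumptions in force.

### 1.5 Outline of paper

Section 2 gives the assumptions and Section 3 the results. Section 4 specializes them to common samplers, and Section 5 lists what remains open. The proofs are in the appendices, beginning with an outline.

## 2 Framework of analysis

Let $\mathcal M$ be the set of matrices $(B(\omega_i,\omega_j))_{i,j\le n}$ with all $\omega_i\in[-A,A]^d$, where $A>0$ is fixed. Throughout, $\widehat\Theta$ is any minimizer of (1) over $\mathcal M$.

### 2.1 Data generating process of the network

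**Assumption 1.** The $\lambda_i$ are i.i.d. uniform on $[0,1]$. Given them, the $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with means $p_{ij}=\rho W(\lambda_i,\lambda_j)$, where $\rho=\rho_n\le 1$. The kernel $W$ is measurable, and for some $c_0>0$,

$$c_0\le W\le1,\qquad \rho W\le1-c_0,\qquad \nu:=n\rho\ge\log n .$$

### 2.2 Assumptions on the loss function and similarity measure

**Assumption 2.** The loss is $\ell(y,a)=\log(1+e^y)-ay$. The similarity is $B(\omega,\omega')=\langle\omega,\operatorname{diag}(I_{d_1},-I_{d_2})\omega'\rangle$, where $d=d_1+d_2$ may depend on $n$. Either $d_2=0$ for all $n$ (the *definite case*), or $d_2\ge1$ for all $n$ (the *Krein case*).

### 2.3 Assumptions on the sampling scheme

**Assumption 3.** There are kernels $f_n(\cdot,\cdot,0)$, $f_n(\cdot,\cdot,1)$ and a sequence $s_n\to0$ such that

$$n^2\,\mathbb P\big((i,j)\in S(\mathcal G_n)\mid\mathcal G_n\big)=(1+e_{ij})f_n(\lambda_i,\lambda_j,a_{ij}),\qquad \max_{i\ne j}|e_{ij}|=O_p(s_n).$$

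The weights $g_1=f_n(\cdot,\cdot,1)\rho W$ and $g_0=f_n(\cdot,\cdot,0)(1-\rho W)$ take values in $[c_0,1/c_0]$. We put $g=g_0+g_1$.

These conditions follow from Assumptions 1–5 of DA, and omit their smoothness requirements.

## 3 Asymptotics of the learned embedding vectors

Assumptions 1–3 hold throughout this section.

### 3.1 The population risk

The population risk of DA is

$$\mathcal I_n[K]=\int\{g_1\ell(K,1)+g_0\ell(K,0)\}.$$

Let $\mathcal Z_{d_1,d_2}$ consist of the kernels $B(\omega(x),\omega(y))$ with measurable $\omega:[0,1]\to[-A,A]^d$. Let $\mathcal C$ be the union of all $\mathcal Z_{d,0}$ in the definite case, and of all $\mathcal Z_{d_1,d_2}$ in the Krein case. Since coordinates can be repeated, $\mathcal C$ is a convex cone. Define

$$\mathcal I_n^*=\inf_{\mathcal C}\mathcal I_n,\qquad \alpha_n=\alpha_n(d_1,d_2)=\inf_{\mathcal Z_{d_1,d_2}}\mathcal I_n-\mathcal I_n^* .$$

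Standard convex duality gives a useful form for the excess risk.

**Proposition 1.** Consider the kernels $P$ with values in $[0,1]$ such that $\int(gP-g_1)K\ge0$ for all $K\in\mathcal C$. Among them, a unique $P_n^*$ maximizes $\int g\operatorname{Ent}(P)$. With $\Lambda=gP_n^*-g_1$, every integrable kernel $K$ satisfies

$$\mathcal I_n[K]-\mathcal I_n^*=\int g\operatorname{kl}(P_n^*,K)+\int\Lambda K. \tag{3}$$

If $K_n^*$ minimizes $\mathcal I_n$ over the $L^1$ closure of $\mathcal C$, then $P_n^*=\sigma(K_n^*)$ and $\int\Lambda K_n^*=0$.

We call the problem *well specified* if $\Lambda=0$. This always holds in the Krein case. In the definite case $\Lambda$ is positive semidefinite, and it vanishes if $\log(g_1/g_0)$ is positive semidefinite.

### 3.2 Convergence of the learned embedding vectors

**Assumption 4.** The minimizer $K_n^*$ exists, and $\|K_n^*\|_\infty\le M$ for all $n$.

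This is automatic in the settings of Theorems 10 and 12 of DA, where $K_n^*=\log(g_1/g_0)$. It is also implied by the regularity conditions in their Theorem 19.

Let $K_{ij}=K_n^*(\lambda_i,\lambda_j)$ for $i\ne j$, and $K_{ii}=0$. Define the Huber loss on $V$ and its trimmed version by

$$\Psi_V(\Theta)=\frac1{n^2}\sum_{i,j\in V}\psi(\Theta_{ij}-K_{ij}),\qquad D(\Theta)=\min_{V\subseteq[n]}\Big\{\Psi_V(\Theta)+\frac{|V^c|}n\Big\}.$$

The loss $D$ lies between a truncated and an untruncated mean squared error:

$$\frac1{2n^2}\sum_{i,j}\min\{(\Theta_{ij}-K_{ij})^2,1\}\le D(\Theta)\le\frac1{n^2}\|\Theta-K\|_F^2. \tag{4}$$

Our rates are

$$h_n=\frac d\nu\min\{d,\sqrt{d\log n}\},\qquad r_n=\min\Big\{\frac{d\log^5n}{\nu},\,h_n\Big\}.$$

**Theorem 2.** Suppose that Assumption 4 holds and $d\le\nu$. Then

$$D(\widehat\Theta)=O_p(r_n+s_n^2+\alpha_n),\qquad \Psi_{[n]}(\widehat\Theta)=O_p(h_n+s_n^2+\alpha_n).$$

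Consequently,

$$\frac1{n^2}\sum_{i,j}|\widehat\Theta_{ij}-K_{ij}|=O_p\big(\sqrt{r_n}+h_n+s_n+\sqrt{\alpha_n}\big). \tag{5}$$

The approximation error $\alpha_n$ is controlled as follows.

**Proposition 3.** For all sufficiently large fixed $A$, the following hold.

a) In the definite case under Assumption 4, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K_n^*$. Then $\alpha_n\le C\sum_{k>d}\mu_k^2\le C/d$. If $K_n^*$ is piecewise $\beta$-Hölder, then $\alpha_n\le Cd^{-1-2\beta}$.

b) In the Krein case, $\alpha_n\le C\|K'-K_n^*\|_2^2$ for every $K'\in\mathcal Z_{d_1,d_2}$. If $g_0,g_1$ are piecewise $\beta$-Hölder, then $\alpha_n\le C\min\{d_1,d_2\}^{-2\beta}$.

c) In the definite case, if $g_0,g_1$ are piecewise $\beta$-Hölder and $d\ge2$, then $\alpha_n\le C(\log d/d)^\beta$. Assumption 4 is not needed.

d) If $g_0,g_1$ are piecewise constant, then Assumption 4 holds. Moreover $\alpha_n=0$ once $d\ge\kappa$ in the definite case, or $\min\{d_1,d_2\}\ge\kappa$ in the Krein case.

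**Remark 4.** DA bound the left side of (5) by $O_p(\tilde r_n^{1/2})$. Their $\tilde r_n$ includes $s_n$, a term of order $d^{3/2}\nu^{-1/2}$, and a bound on the $L^2$ error of a low-rank approximation to $K_n^*$. By Proposition 3, that error dominates $\sqrt{\alpha_n}$. Also $r_n\le h_n\le d^2/\nu$. Hence (5) is $O_p(\tilde r_n)$ whenever $\tilde r_n\to0$. Our convention on the diagonal changes the error by only $O(1/n)$.

### 3.3 Sharpness in the embedding dimension

The next result applies when the stochastic term dominates. It holds for each model satisfying the assumptions, not just for a least favourable one.

**Theorem 5.** Suppose that Assumption 4 holds, $d\to\infty$, $d\le\nu$, $d_1\ge d/2$ and

$$s_n^2+\alpha_n(\lfloor d_1/2\rfloor,d_2)=o(d/\nu).$$

With probability tending to one, every minimizer satisfies

$$D(\widehat\Theta)\ge\frac{c\,d}{\nu\log^5n},\qquad \frac1{n^2}\|\widehat\Theta-K\|_F^2\ge\frac{c\,d}\nu .$$

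Theorems 2 and 5 answer Q1 up to logarithms. For Q2, the logarithms can be removed in the Krein case.

**Theorem 6.**

a) If the problem is well specified, then
$$\operatorname{Av}[(\sigma(\widehat\Theta)-P_n^*)^2]=O_p\big(\sqrt{d/\nu}+s_n+\alpha_n\big).$$

b) If $d_1/\nu\to\infty$, and either $d_2\to\infty$ or $\inf_n\rho_n>0$, then
$$\mathcal R_n(\widehat\Theta)=o_p(1),\qquad \operatorname{Av}[|\sigma(\widehat\Theta)-a|]=o_p(1).$$

Take piecewise Hölder weights and $d_1=d_2\to\infty$. Then $P_n^*=g_1/g$ is bounded away from $0$ and $1$. The fitted probabilities are therefore consistent if $d/\nu\to0$ and inconsistent if $d/\nu\to\infty$.

### 3.4 Convergence without a limiting kernel

**Theorem 7.** Let $\delta_n=\min\{(d\log^5n/\nu)^{1/3},\sqrt{h_n}\}$. Without Assumption 4,

$$\operatorname{Av}[(\sigma(\widehat\Theta)-P_n^*)^2]=O_p(\delta_n+s_n+\alpha_n).$$

With Proposition 3c), this gives an explicit rate for the definite product under Assumptions 1–5 of DA alone, answering Q3. The following example shows why the statement concerns probabilities.

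**Proposition 8.** Take the definite product, uniform vertex sampling and $\rho=1$. With $t=2\pi(x-y)$, let

$$P(x,y)=\frac1{1+(2-2\cos t)e^{4\cos t}},\qquad W(x,y)=P(x,y)-\frac{\cos t}{20}.$$

Then $W$ is analytic and bounded away from $0$ and $1$, and $P_n^*=P$. However, $\mathcal I_n$ has no minimizer over the $L^1$ closure of $\mathcal C$. If $d\to\infty$ and $\delta_n\to0$, no integrable kernel $K'$ satisfies $\operatorname{Av}[|\widehat\Theta-K'|]=o_p(1)$.

Thus the existence of $K_n^*$, asserted in Theorem 19 of DA, needs an additional hypothesis.

## 4 Rates for various sampling schemes

DA verify Assumption 3 for uniform edge sampling and for stationary random walk sampling, both with unigram negative sampling (their Propositions 24 and 26). For piecewise Hölder $W$ as in Assumption 1 and $\nu/\log n\to\infty$, they obtain $s_n^2=\log n/\nu$. Their weights are formed from sums and products of $W$, $1-\rho W$ and powers of the degree function. Since $W$ is bounded below, the weights inherit its Hölder exponent. For uniform vertex sampling with $\rho=1$, Assumption 3 holds with constant $f_n$ and $s_n=1/n$.

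Substituting into Theorems 2 and 5 and Proposition 3 gives the following.

**Corollary 9.** Use either of the first two samplers, with $\nu/\log n\to\infty$ and $A$ sufficiently large. In the Krein case take $d_1=d_2$.

a) For a block model and fixed $d\ge2\kappa$, the mean absolute error is $O_p(\sqrt{\log n/\nu})$. If instead $\log n\ll d\le\nu$, then $D(\widehat\Theta)$ is of order $d/\nu$ up to a factor $\log^5n$ in either direction.

b) For piecewise $\beta$-Hölder $W$, the Krein product and $d\asymp\nu^{1/(2\beta+1)}$, we have $D(\widehat\Theta)=O_p(\nu^{-2\beta/(2\beta+1)}\log^5n)$.

c) For the definite product, uniformly bounded and piecewise $\beta$-Hölder $K_n^*$, and $d\asymp\nu^{1/(2\beta+2)}$, we have $D(\widehat\Theta)=O_p(\nu^{-(2\beta+1)/(2\beta+2)}\log^5n)$. Under Assumption 4 alone, this holds with $\beta=0$.

In c), and in b) when $\beta\ge1/2$, the mean absolute error is bounded by the square root of the stated rate.

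Misspecification is unavoidable for some of these samplers. Take walk length $k$, $l$ negative samples and unigram exponent one, and let $\pi(x)=\int W(x,y)\,dy/\int W$. The formula of DA reads

$$\frac{g_1}{g_0}(x,y)=\frac{k\,W(x,y)/\int W}{l(k+1)(1-\rho W(x,y))\,\pi(x)\pi(y)}.$$

By Jensen's inequality, $\int\pi(x)\pi(y)\log(g_1/g_0)<0$ once $\rho<1/(k+1)$. So $\log(g_1/g_0)$ is never positive semidefinite in the sparse regime.

## 5 Discussion

The ratio $d/\nu$ governs the error of these embeddings, even though their similarities can be of order $d$. Several gaps remain.

- The power of $\log n$ in Theorems 2 and 5 is not optimized.
- Because of the term $h_n$, (5) gives untrimmed $L^1$ consistency only up to $d\approx\nu^{2/3}$. The range in DA is $d\ll\nu^{1/3}$.
- We do not claim that Theorem 7 is sharp, and Theorem 6b) omits the sparse definite case.
- As in DA, the results concern global minimizers and not the trajectory of an optimization algorithm.

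## Appendix A. Proof outline

We cover the feasible matrices in the entrywise maximum norm, halving the scale at each step. Suppose two matrices have Huber loss at most $L$ and differ entrywise by at most $2t$. Their difference has rank at most $2d$, so its nuclear norm is $O(n\sqrt{dtL})$. After a few vertices are deleted, its positive and negative parts also have small diagonals.

Lemma 10 then shows that refining to scale $t$ costs entropy proportional to $1/t$. This cancels the factor $t$ in Bernstein's inequality, so large entries cost no more than small ones. Identity (3) turns the resulting deviation bound into the upper bounds. For the lower bound, we use spare coordinates to fit noise, and show that no matrix close to $K$ can lower the risk as much.

## Appendix B. Uniform deviation bounds

In this appendix we condition on the $\lambda_i$ and assume $d\le\nu$. Put $\xi_{ij}=(a_{ij}-p_{ij})/\rho$, so that $|\xi_{ij}|\le1/\rho$ and $\mathbb E\xi_{ij}^2\le1/\rho$.

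Let $K$ be any fixed symmetric matrix with entries bounded by $M$, and define $\Psi_V$ using it. Fix $C$-Lipschitz functions $\phi_{ij}=\phi_{ji}$ with $\phi_{ij}(K_{ij})=0$, and set

$$Z_V(\Theta)=\operatorname{Av}_V[\xi\,\phi(\Theta)].$$

Let $b$ be the least power of two which is at least $2\max\{A^2d,M,1\}$. Then $b\asymp d$ and $\Psi_V\le b$ on $\mathcal M$. The *$V$-diameter* of a set of matrices is its diameter in the entrywise maximum norm on $V\times V$.

### B.1 Entropy and chaining

**Lemma 10.** Consider the positive semidefinite matrices indexed by $V\subseteq[n]$ with trace at most $\tau$ and diagonal entries at most $R$. They can be partitioned into at most $\exp(C\tau Rt^{-2}\log n)$ sets of $V$-diameter at most $t$.

*Proof.* If $t\ge2\min\{\tau,R\}$, one set suffices. Otherwise $t<2R$ and $\tau R/t^2>1/4$. Let $X_1,\dots,X_N$ be a $t/2$-separated family in the class. Choose $k\in[N]$ uniformly, and draw $m=\lceil CR^2t^{-2}\log n\rceil$ independent samples from $\mathcal N(0,X_k+RI)$.

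Products of two coordinates have sub-exponential norm $O(R)$. By Bernstein's inequality and a union bound, with probability at least $1/2$ the sample second-moment matrix is entrywise less than $t/4$ from $X_k+RI$. On this event it identifies $k$.

The divergence of one sample from $\mathcal N(0,RI)$ is

$$\tfrac12\{\operatorname{tr}(X_k)/R-\log\det(I+X_k/R)\}\le\tau/(2R).$$

Fano's inequality therefore gives $\frac12\log N\le m\tau/(2R)+\log2$. Take a maximal separated family, and assign each matrix to a nearest member. ∎

**Lemma 11.** Fix $V$, a symmetric matrix $\Theta'$ and a set $\mathcal F\subseteq\mathcal M$. Suppose that on $V\times V$, each $\Theta-\Theta'$ with $\Theta\in\mathcal F$ has entries bounded by $t$ and Frobenius norm at most $nr$. For $x\ge1$, with probability at least $1-2e^{-x}$,

$$\sup_{\Theta\in\mathcal F}|Z_V(\Theta)-Z_V(\Theta')|\le C\Big(r\sqrt{\frac d\nu}+r\sqrt{\frac x{n\nu}}+\frac{tx}{n\nu}\Big).$$

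If $\mathcal F$ is a singleton, the first term can be omitted.

*Proof.* Each increment is a sum over $i<j$ of independent centred terms. They are bounded by $Ct/(n\nu)$ and have total variance at most $Cr^2/(n\nu)$. The singleton case is Bernstein's inequality.

Talagrand's inequality (Klein and Rio, 2005) bounds a supremum $Y$ of such sums by $2\mathbb EY+C(\varsigma\sqrt x+Ux)$ with probability $1-e^{-x}$. Here $\varsigma^2$ bounds the variances of the sums and $U$ bounds the summands. It remains to bound $\mathbb EY$.

Let $G$ be the symmetric matrix with zero diagonal and entries $\varepsilon_{ij}\xi_{ij}$, where the $\varepsilon_{ij}$, $i<j$, are independent random signs. Conditionally on $\xi$, the bound of Bandeira and van Handel (2016) gives

$$\mathbb E_\varepsilon\|G\|_{\rm op}\le C\Big\{\max_i\Big(\sum_j\xi_{ij}^2\Big)^{1/2}+\sqrt{\log n}\max_{i,j}|\xi_{ij}|\Big\}.$$

Since $\nu\ge\log n$, the expected maximum degree is $O(\nu)$. Hence $\mathbb E\|G\|_{\rm op}\le C\sqrt{n/\rho}$.

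Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb EY\le Cn^{-2}\,\mathbb E\sup_{\mathcal F}|\langle G,\Theta-\Theta'\rangle_{V\times V}|.$$

Fix $\Theta''\in\mathcal F$. The term $\langle G,\Theta''-\Theta'\rangle_{V\times V}$ has standard deviation at most $Cnr/\sqrt\rho$. On $V\times V$, the matrix $\Theta-\Theta''$ has rank at most $2d$, hence nuclear norm at most $2nr\sqrt{2d}$. Thus $\mathbb EY\le Cr\sqrt{d/\nu}$. ∎

**Lemma 12.** Fix $V$, $L>0$, a power of two $t_*\in[1,b]$, and $\mathcal F\subseteq\{\Theta\in\mathcal M:\Psi_V(\Theta)\le L\}$. Suppose that for each $t\in\{b,b/2,\dots,t_*\}$, the set $\mathcal F$ has a partition into at most $e^{H(t)}$ cells of $V$-diameter at most $t$, where $H$ is nonincreasing. For $x\ge1$ put $\gamma_t=t(H(t)+x)/(n\nu)$. With probability at least $1-Ce^{-x}\log n$,

$$\sup_{\mathcal F}|Z_V|\le C\sqrt{t_*Ld/\nu}+C\sum_t\big(\sqrt{L\gamma_t}+\gamma_t\big).$$

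*Proof.* Choose a representative in each cell. Let $\pi_t\Theta$ be the representative of $\Theta$ at scale $t$, and put $\pi_{2b}\Theta=K$. Then

$$Z_V(\Theta)=\sum_t\{Z_V(\pi_t\Theta)-Z_V(\pi_{2t}\Theta)\}+\{Z_V(\Theta)-Z_V(\pi_{t_*}\Theta)\}.$$

On $V\times V$, the difference $\pi_t\Theta-\pi_{2t}\Theta$ has entries bounded by $3t$. By (2), its squared Frobenius norm is at most $12tLn^2$. There are at most $e^{2H(t)}$ such pairs. Apply the singleton case of Lemma 11 to each, with $x+2H(t)$ in place of $x$.

For the last term, apply Lemma 11 to each cell at scale $t_*$, with $r^2=4t_*L$ and $x+H(t_*)$. A union bound over the $O(\log n)$ scales finishes the proof. ∎

### B.2 The deviation inequality

**Proposition 13.** Each of the following holds with probability at least $1-C/n$. The constants do not depend on $\eta$, $\theta$ or $\epsilon$.

a) Every $\Theta\in\mathcal M$ satisfies $|Z_{[n]}(\Theta)|\le C\big(\sqrt{h_n\Psi_{[n]}(\Theta)}+h_n\big)$.

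b) Fix $0<\eta\le\theta$, and put
$$u=\frac{d\log^4n}{\eta\nu},\qquad v=\frac d\nu\Big(\theta+\frac1n\Big)\log n.$$
For every $\Theta\in\mathcal M$ and every $U$ with $|U^c|\le\theta n$, there is $V\subseteq U$ with $|U\setminus V|\le\eta n$ such that
$$|Z_V(\Theta)|\le C\big\{(\sqrt u+u)L+\sqrt{L(d/\nu+v)}+v\big\},\qquad L=\Psi_U(\Theta)+n^{-2}.$$

c) Fix $\epsilon\in(0,1]$, and put $\theta_\epsilon=d\log^5n/(\epsilon^2\nu)$. For every $\Theta\in\mathcal M$ there is $V$ such that
$$|V^c|\le C\theta_\epsilon n,\qquad |Z_V(\Theta)|\le C\{\epsilon\Psi_V(\Theta)+\theta_\epsilon\}.$$

*Proof.* In a) and b) we fix a dyadic upper bound $L\in[n^{-2},2b]$ on the Huber loss. A union bound over these $O(\log n)$ values then gives the statements.

*Part a).* Each $\Theta\in\mathcal M$ is a difference of two positive semidefinite matrices with diagonals at most $b$ and traces at most $nb$. By Lemma 10, we may take $H(b)=0$ and $H(t)=Cnb^2t^{-2}\log n$ for $t<b$.

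Take $t_*=b$ if $d\le\log n$. Otherwise take the largest power of two not exceeding $\min\{b,\sqrt{d\log n}\}$. In either case $t_*d/\nu\le Ch_n$. With $x=3\log n$,

$$\gamma_t\le \frac{Cb^2\log n}{t\nu}\,\mathbb 1[t<b]+\frac{3t\log n}{n\nu}.$$

Summing geometric series gives $\sum_t\gamma_t\le Ch_n$ and $\sum_t\sqrt{\gamma_t}\le C\sqrt{h_n}$. Now apply Lemma 12.

*Part b).* Fix $U$ and $L$, and put $J=\log_2b$ and $q=\eta n/J$. We construct nested partitions of $\{\Theta\in\mathcal M:\Psi_U(\Theta)\le L\}$, without reference to the edges. A cell at scale $t$ will carry a vertex set $V'\subseteq U$ and have $V'$-diameter at most $t$. At scale $b$ there is one cell, carrying $U$.

Take a cell at scale $2t$, where $t\ge1$, with vertex set $V'$ and a fixed member $\Theta'$. For $\Theta$ in this cell, let $X$ be the restriction of $\Theta-\Theta'$ to $V'\times V'$. By (2), $\|X\|_F^2\le8tLn^2$. Since $X$ has rank at most $2d$, its spectral positive and negative parts satisfy

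$$\operatorname{tr}(X_++X_-)\le\tau:=4n\sqrt{dtL}.$$

Delete the vertices $i$ with $(X_++X_-)_{ii}>\tau/q$. There are at most $q$ of them, so there are at most $(n+1)^q$ possible deleted sets.

Subdivide the cell first by the deleted set. On the surviving vertices, $X_+$ and $X_-$ are positive semidefinite, with traces at most $\tau$ and diagonals at most $\tau/q$. Subdivide further by applying Lemma 10 to each of them at diameter $t/2$. Each new cell carries the surviving vertices and has diameter at most $t$ on them. The logarithm of the number of new cells is at most

$$C\log n\,\{q+\tau^2/(qt^2)\}\le C\log n\,\{q+dLn^2/(qt)\}.$$

Summing over the preceding scales, the logarithm of the total number of cells at scale $t$ is at most

$$H(t)=C\log n\,\{\eta n+dLn^2/(qt)\}.$$

After $J$ steps we reach scale $1$. Each $\Theta$ now has a final vertex set $V(\Theta)$, with $|U\setminus V(\Theta)|\le\eta n$.

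For each $V$, apply Lemma 12 with $t_*=1$ to $\{\Theta:V(\Theta)=V\}$. The partitions above restrict to this class. They have the required $V$-diameters because the vertex sets decrease along the construction. There are at most $(n+1)^{2\theta n}$ pairs $(U,V)$, so $x=C(\theta n+1)\log n$ suffices for the union bound. As $J\le C\log n$,

$$\gamma_t\le C\frac{t(\theta+1/n)\log n}{\nu}+C\frac{dLJ\log n}{\eta\nu}\le C\Big(\frac{vt}b+\frac{uL}{J^2}\Big).$$

Summing over the $J+1$ scales proves b).

*Part c).* If $\theta_\epsilon\ge1$, take $V=\emptyset$. Otherwise put $\eta=\theta_\epsilon/\log n$, so that $u=\epsilon^2$. Given $\Theta$, choose $U$ to minimize

$$\log\{\Psi_U(\Theta)+n^{-2}\}+|U^c|/(\eta n).$$

Comparison with $[n]$ gives $|U^c|\le C\eta n\log n=C\theta_\epsilon n$. Apply b) with $\theta=C\theta_\epsilon$ to obtain $V$. Comparison with $V$ gives

$$L=\Psi_U(\Theta)+n^{-2}\le e\{\Psi_V(\Theta)+n^{-2}\}.$$

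Finally $v\le Cd\log n/\nu$, so $\sqrt{L(d/\nu+v)}+v\le\epsilon L+C\theta_\epsilon$. ∎

## Appendix C. Proofs of Theorems 2, 5, 6 and 7

Except in the proof of Theorem 6b), we assume $d\le\nu$. Theorems 6a) and 7 are trivial otherwise.

Write $w_{ij}=f_n(\lambda_i,\lambda_j,a_{ij})$, $s=\max|e_{ij}|$ and $P=P_n^*$. The assumptions give $w_{ij}\asymp1/\rho$ on edges and $w_{ij}\asymp1$ on non-edges. By Chernoff's bound, with probability tending to one all degrees are $O(\nu)$, and so

$$\max_i\sum_{j\ne i}w_{ij}\le Cn. \tag{6}$$

We work on this event, and on the event that $s$ is below a small constant.

We use two identities repeatedly. First, direct expansion gives, for any value of $P\in[0,1]$,

$$g_1\ell(y,1)+g_0\ell(y,0)=g\operatorname{Ent}(P)+g\operatorname{kl}(P,y)+(gP-g_1)y. \tag{7}$$

Second, for any function $F$,

$$w_{ij}F(y,a_{ij})-\mathbb E[w_{ij}F(y,a_{ij})\mid\lambda]=\xi_{ij}\,\rho\{f_n(\lambda_i,\lambda_j,1)F(y,1)-f_n(\lambda_i,\lambda_j,0)F(y,0)\}. \tag{8}$$

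If $F$ is $C$-Lipschitz in $y$ and vanishes at $y=K_{ij}$, the right side has the form $\xi_{ij}\phi_{ij}(y)$ of Appendix B.

### C.1 Comparing empirical and population risks

**Lemma 14.** Almost surely, $\operatorname{Av}_V[\Lambda\Theta]\ge-Cn^{-2}\sum_{i\in V}|\Theta_{ii}|$ for all $V$ and all $\Theta\in\mathcal M$.

*Proof.* In the Krein case $\Lambda=0$. In the definite case, average $\Lambda$ over dyadic squares. The resulting step kernels are positive semidefinite, are bounded by $\|\Lambda\|_\infty\le C$, and converge to $\Lambda$ almost everywhere. Their sampled matrices remain positive semidefinite when the diagonal is raised to $\|\Lambda\|_\infty$.

In the limit, the matrix with this diagonal and with off-diagonal entries $\Lambda(\lambda_i,\lambda_j)$ is almost surely positive semidefinite. Its inner product with $\Theta$ on $V\times V$ is therefore nonnegative. ∎

Put $\mathcal E_V(\Theta)=\operatorname{Av}_V[g\operatorname{kl}(P,\Theta)+\Lambda\Theta]$. Choose $K^0\in\mathcal Z_{d_1,d_2}$ with $\mathcal I_n[K^0]-\mathcal I_n^*\le\alpha':=\alpha_n+n^{-2}$, and let $\Theta^0=(K^0(\lambda_i,\lambda_j))_{i,j}\in\mathcal M$. Note that $\alpha_n\le\mathcal I_n[0]\le C$.

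Let $\tau_0=\int K^0(x,x)\,dx\le A^2d$ in the definite case, and $\tau_0=0$ in the Krein case. By (3), $\mathbb E\,\mathcal E_{[n]}(\Theta^0)\le\alpha'$. This variable is nonnegative in the Krein case. In the definite case it becomes nonnegative after adding $Cn^{-2}\operatorname{tr}\Theta^0$, by Lemma 14. Markov's inequality gives

$$\mathcal E_{[n]}(\Theta^0)\le O_p(\alpha'+\tau_0/n). \tag{9}$$

**Lemma 15.** Under Assumption 4, let $T(\Theta)=\mathcal R_n(\Theta)-\mathcal R_n(K)+\operatorname{Av}[\Lambda K]$. There is a process $Z_V$ as in Appendix B such that, for all $\Theta\in\mathcal M$ and all $V$,

$$T(\Theta)\ge c\Psi_V(\Theta)-|Z_V(\Theta)|-C\Big\{\frac{|V^c|}n+s^2+\frac1{n^2}\sum_{i\in V}|\Theta_{ii}|\Big\}. \tag{10}$$

Moreover,

$$T(\Theta^0)\le O_p\big(\alpha_n+s_n^2+(\sqrt d+d\sqrt{\alpha_n})/n\big). \tag{11}$$

*Proof.* For $|k|\le M$, the convex function $y\mapsto\operatorname{kl}(\sigma(k),y)$ vanishes with its derivative at $k$. Its second derivative is bounded below on $[k-1,k+1]$. Hence

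$$\operatorname{kl}(\sigma(k),y)\ge c_1\psi(y-k). \tag{12}$$

Define

$$F^\pm_{ij}(y,a)=\ell(y,a)-\ell(K_{ij},a)\pm\tfrac{c_1}2\psi(y-K_{ij}).$$

The loss is 1-Lipschitz, and $s|x|\le\frac{c_1}2\psi(x)+Cs^2$ when $s\le c_1/2$. Therefore

$$F^-_{ij}(y,a)-Cs^2\le(1+e_{ij})\{\ell(y,a)-\ell(K_{ij},a)\}\le F^+_{ij}(y,a)+Cs^2 .$$

By (7), the conditional mean of $w_{ij}F^\pm_{ij}(y,a_{ij})$ is

$$g\operatorname{kl}(P,y)+\Lambda\cdot(y-K_{ij})\pm\tfrac{c_1}2g\,\psi(y-K_{ij}).$$

To prove (10), note that the pairs outside $V\times V$ contribute at least $-C|V^c|/n$ to $T(\Theta)$. This uses $\ell\ge0$, the boundedness of $K$ and $\Lambda$, and (6). On $V\times V$ use the lower bound by $F^-$, and let $Z_V$ be the centred part of $\operatorname{Av}_V[wF^-]$, as in (8). Then apply (12) and Lemma 14. The diagonal terms of $\Psi_V$ are absorbed since $\psi(\Theta_{ii})\le|\Theta_{ii}|$.

To prove (11), note that (3) and (12) give $\int\psi(K^0-K_n^*)\le C\alpha'$. By (2), $\|K^0-K_n^*\|_2^2\le Cd\alpha'$. Since $K^0$ has rank at most $d$,

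$$\tau_0\le\sqrt d\,\|K^0\|_2\le C(\sqrt d+d\sqrt{\alpha'}).$$

Now use the upper bound by $F^+$. The mean part is controlled by (9) and by $\operatorname{Av}[\psi(\Theta^0-K)]=O_p(\alpha')$. The centred part has second moment at most $Cd\alpha'/(n\nu)\le C\alpha'/n$, so it is $O_p(\alpha'+1/n)$. ∎

### C.2 The upper bound

*Proof of Theorem 2.* By minimality and (11),

$$T(\widehat\Theta)\le T(\Theta^0)\le O_p(\alpha_n+s_n^2+d/n).$$

The diagonal term in (10) is at most $Cd/n\le Cd/\nu$.

Take $V=[n]$ in (10) and apply Proposition 13a). The term $C\sqrt{h_n\Psi_{[n]}}$ is at most half of $c\Psi_{[n]}$ plus a constant multiple of $h_n$. This gives the bound on $\Psi_{[n]}(\widehat\Theta)$, which also bounds $D(\widehat\Theta)$.

Next take $V$ from Proposition 13c), with $\epsilon$ a sufficiently small constant. Absorbing $C\epsilon\Psi_V$ in the same way gives

$$\Psi_V(\widehat\Theta)+|V^c|/n=O_p(d\log^5n/\nu+s_n^2+\alpha_n).$$

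The two bounds together prove the claim for $D$. Finally, (5) follows from $|x|\le\min\{|x|,1\}+\psi(x)$, the Cauchy–Schwarz inequality and (4). ∎

### C.3 The lower bounds

**Lemma 16.** There is $c_2>0$ such that the following holds with probability tending to one. For all $m\ge1$ and $0<\gamma\le A^2$, there is a random Gram matrix $\Gamma$ of vectors in $[-A,A]^m$ such that, given the graph and the latent variables,

$$\mathbb E\Gamma_{ij}=c_2\gamma m(a_{ij}-p_{ij})/\sqrt\nu,\qquad \operatorname{Var}\Gamma_{ij}\le\gamma^2m\qquad(i\ne j).$$

*Proof.* Let $Y$ have zero diagonal and off-diagonal entries $a_{ij}-p_{ij}$. Since $n\max p_{ij}\le\nu$ and $\nu\ge\log n$, Theorem 5.2 of Lei and Rinaldo (2015) gives $\|Y\|_{\rm op}\le C\sqrt\nu$ with probability tending to one. The degree bound gives $\max_i\sum_j|Y_{ij}|\le C\nu$.

Set $\Sigma_{ii}=1$ and $\Sigma_{ij}=\sin(\pi c_2Y_{ij}/(2\sqrt\nu))$. As $|\sin x-x|\le|x|^3$,

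$$\|\Sigma-I\|_{\rm op}\le Cc_2+Cc_2^3\nu^{-1/2}\le1$$

for small $c_2$. So $\Sigma$ is a correlation matrix. The sign vector $z$ of an $\mathcal N(0,\Sigma)$ variable satisfies $\mathbb Ez_iz_j=\frac2\pi\arcsin\Sigma_{ij}=c_2Y_{ij}/\sqrt\nu$. Let $\Gamma$ be $\gamma$ times the sum of $m$ independent copies of $zz^\top$. ∎

*Proof of Theorem 5.* All statements below hold with probability tending to one.

*Step 1: spare coordinates lower the risk.* Choose $\Theta^0$ for the signature $(\lfloor d_1/2\rfloor,d_2)$. By (11) and the hypotheses, $T(\Theta^0)\le o_p(d/\nu)$.

Apply Lemma 16 with $m=\lceil d_1/2\rceil\in[d/4,\nu]$ and $\gamma=\epsilon/\sqrt\nu$. Then $\Theta^0+\Gamma\in\mathcal M$, and $\mathbb E\Gamma_{ij}^2\le C\epsilon^2m/\nu$ for $i\ne j$. Since $\ell''\le1/4$, Taylor's theorem and (6) give

$$\mathbb E_\Gamma\mathcal R_n(\Theta^0+\Gamma)-\mathcal R_n(\Theta^0)\le\frac{c_2\epsilon m}\nu\operatorname{Av}\big[(1+e)w(\sigma(\Theta^0)-a)(a-p)\big]+\frac{C\epsilon^2m}\nu .$$

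Every summand in this average is nonpositive. Keeping only the edges bounds the average above by $-c\operatorname{Av}[a(1-\sigma(\Theta^0))/\rho]$. By Chebyshev's inequality,

$$\operatorname{Av}[a(1-\sigma(\Theta^0))/\rho]=\int W(1-\sigma(K^0))+o_p(1).$$

The integral is bounded away from zero, because $\int\psi(K^0-K_n^*)\to0$ and $|K_n^*|\le M$. For a small fixed $\epsilon$, some realization of $\Gamma$ therefore lowers the risk by at least $cd/\nu$. Hence $T(\widehat\Theta)\le-2c_3d/\nu$ for a constant $c_3>0$.

*Step 2: matrices near $K$ cannot do this.* Since $|\Theta_{ii}|\le1+\psi(\Theta_{ii})$, the diagonal term in (10) is at most $1/n+\Psi_V$. Also $1/n+s^2=o_p(d/\nu)$. So for every $V$,

$$|Z_V(\widehat\Theta)|+C\Psi_V(\widehat\Theta)+C|V^c|/n\ge c_3d/\nu. \tag{13}$$

Let $\zeta\in(0,1)$ be a constant. Suppose that $D(\widehat\Theta)\le\zeta^2d/(\nu\log^5n)$, with the minimum attained at $U$. Apply Proposition 13b) with $\eta=\theta=\zeta d/(\nu\log n)$. For large $n$,

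$$u=\frac{\log^5n}\zeta,\qquad v\le\frac{2\zeta d}\nu,\qquad L\le\frac{2\zeta^2d}{\nu\log^5n}.$$

For the resulting $V$, the left side of (13) is at most $C\zeta d/\nu$. This is a contradiction when $\zeta$ is small.

Now suppose that $\|\widehat\Theta-K\|_F^2\le n^2\zeta^2d/\nu$. Apply Lemma 11 to all matrices of $\mathcal M$ in this ball, with $V=[n]$, $\Theta'=K$, $t=b$ and $x=\log n$. The left side of (13) is again at most $C\zeta d/\nu$ for large $n$, which is the same contradiction. ∎

*Proof of Theorem 6b).* Fix $N>0$. Apply Lemma 16 with $m=d_1$ and $\gamma=N\sqrt\nu/(c_2m)\to0$. Then $\mathbb E\Gamma_{ij}=N(a_{ij}-p_{ij})$, and the variances tend to zero uniformly. The mean is at least $Nc_0$ on edges and at most $-Nc_0\rho$ on non-edges.

If $\inf\rho_n>0$, use $\Gamma$ itself. If $d_2\to\infty$, use the negative coordinates to subtract $Nc_0/2$ from every entry. In both cases the 1-Lipschitz property of $\ell$ and (6) bound the expected risk by $Ce^{-cN}+o(1)$.

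Since $N$ is arbitrary, $\mathcal R_n(\widehat\Theta)=o_p(1)$. The second claim follows from $w_{ij}\ge c$ and $|\sigma(y)-a|\le\ell(y,a)$. ∎

### C.4 Convergence of the fitted probabilities

The conditional mean of $\operatorname{Av}[w\ell(\Theta^0,a)]$ is $\operatorname{Av}[g\operatorname{Ent}(P)]+\mathcal E_{[n]}(\Theta^0)$. Since $\ell(y,0)+\ell(y,1)\ge|y|$, we have $\|K^0\|_1\le C$, and so $\|K^0\|_2^2\le Cd$. The centred part thus has second moment at most $Cd/(n\nu)\le C/n$. Minimality and (9) give

$$\operatorname{Av}[w\ell(\widehat\Theta,a)]\le\frac{1+s}{1-s}\operatorname{Av}[w\ell(\Theta^0,a)]\le\operatorname{Av}[g\operatorname{Ent}(P)]+O_p\big(\alpha_n+s_n+\sqrt{d/\nu}\big). \tag{14}$$

*Proof of Theorem 7.* We may assume that $\delta_n$ is below a small constant. Note that $\delta_n\ge\sqrt{d/\nu}$.

Use Appendix B with $K=0$, taking $F=\ell-\log2$ in (8). According to which term defines $\delta_n$, apply Proposition 13a), or Proposition 13c) with $\epsilon=\delta_n$. Either gives a set $V$ with

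$$|V^c|\le C\delta_nn,\qquad |Z_V(\widehat\Theta)|\le C\delta_n\{\Psi_V(\widehat\Theta)+1\}.$$

Put $Q=\operatorname{Av}_V[g_1\ell(\widehat\Theta,1)+g_0\ell(\widehat\Theta,0)]$. Then $\Psi_V(\widehat\Theta)\le C(Q+1)$. By (6) and Chebyshev's inequality for $\operatorname{Av}[w-g]$, we have $\operatorname{Av}_V[w-g]=O_p(\delta_n)$. Hence

$$\operatorname{Av}[w\ell(\widehat\Theta,a)]\ge Q+Z_V(\widehat\Theta)+\log2\cdot\operatorname{Av}_V[w-g]\ge(1-C\delta_n)Q-O_p(\delta_n).$$

With (14), this gives $Q\le\operatorname{Av}[g\operatorname{Ent}(P)]+O_p(\delta_n+s_n+\alpha_n)$. On the other hand, (7), Lemma 14 and Pinsker's inequality give

$$Q\ge\operatorname{Av}[g\operatorname{Ent}(P)]+c\operatorname{Av}[(\sigma(\widehat\Theta)-P)^2]-C(|V^c|+d)/n .$$

Comparing the two bounds proves the theorem. ∎

*Proof of Theorem 6a).* Let $\ell_N=\min\{\ell,N\}$. For a large constant $N$ and all $y$,

$$g_1\ell_N(y,1)+g_0\ell_N(y,0)\ge g\operatorname{Ent}(P)+c(\sigma(y)-P)^2. \tag{15}$$

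If neither loss is truncated, this follows from (7) with $\Lambda=0$ and Pinsker's inequality. Otherwise the left side is at least $c_0N$.

Consider the sets $\{(i,j):\pm\Theta_{ij}>y\}$ for $\Theta\in\mathcal M$ and $y\in\mathbb R$. They are defined by quadratic polynomials in $nd+1$ variables. By Warren (1968), $m$ quadratics in $k\le m$ variables have at most $(Cm/k)^k$ sign patterns. This class of sets therefore has VC dimension at most $Cnd$.

For independent variables $X_{ij}$, symmetrization and Dudley's entropy bound for VC classes give

$$\mathbb E\sup_E\Big|\sum_{(i,j)\in E,\ i<j}(X_{ij}-\mathbb EX_{ij})\Big|\le C\sqrt{nd}\,\Big(\sum_{i<j}\mathbb EX_{ij}^2\Big)^{1/2},$$

where $E$ ranges over the class. Conditionally on the $\lambda_i$, take $X=wa$ and then $X=w(1-a)$. In both cases the right side is at most $Cn^2\sqrt{d/\nu}$.

Now $\ell_N(y,a)=\int_0^N\mathbb 1[\ell(y,a)>t]\,dt$, and each integrand is the indicator of a half-line in $y$. So $\operatorname{Av}[w\ell_N(\Theta,a)]$ is within $O_p(\sqrt{d/\nu})$ of its conditional mean, uniformly over $\mathcal M$. Combine this with $\ell_N\le\ell$, (14) and (15). ∎

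## Appendix D. Proofs of the population results

*Proof of Proposition 1.* The functional $\mathcal I_n$ is convex and continuous on the space of square-integrable kernels. Fenchel–Rockafellar duality (Brezis, 2011, Theorem 1.12) gives

$$\mathcal I_n^*=\max_\Lambda\ \inf_K\Big\{\mathcal I_n[K]-\int\Lambda K\Big\}.$$

Here the infimum is unconstrained, and the maximum is over those $\Lambda$ which are nonnegative on $\mathcal C$.

Write $\Lambda=gP-g_1$ and minimize pointwise. By (7), the infimum is $\int g\operatorname{Ent}(P)$ if $0\le P\le1$ almost everywhere. Otherwise it is $-\infty$. So a maximizer exists, and strict concavity makes it unique. Integrating (7) gives (3).

Since $\Lambda$ is bounded, both terms on the right of (3) are nonnegative on the $L^1$ closure of $\mathcal C$. Both must therefore vanish at a minimizer. ∎

*Proof of Proposition 3.* We use the bound $\operatorname{kl}(\sigma(k),y)\le(y-k)^2/8$.

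a) Let $K_d=\sum_{k\le d}\mu_k\varphi_k\otimes\varphi_k$ be the spectral truncation of $K_n^*$. Test $K_d\preceq K_n^*$ against normalized indicators of intervals shrinking to $x$. Lebesgue differentiation gives $\sum_{k\le d}\mu_k\varphi_k(x)^2\le M$ almost everywhere. Thus $K_d\in\mathcal Z_{d,0}$ when $A^2\ge M$, and $\mu_k\le M/k$.

Since $\Lambda\succeq0$, we have $0\le\int\Lambda K_d\le\int\Lambda K_n^*=0$. So (3) gives $\alpha_n\le C\sum_{k>d}\mu_k^2\le C/d$. A positive semidefinite, piecewise $\beta$-Hölder kernel has $\mu_k\le Ck^{-1-\beta}$ (DA, Appendix H, extending a theorem of Reade). This gives the last claim.

b) Here $\Lambda=0$, so the first claim follows from (3). For the second, let $m=\min\{d_1,d_2\}$. We may assume $m\ge\kappa$. Refine the partition into $m$ intervals of length comparable to $1/m$. Then $K_n^*=\log(g_1/g_0)$ is uniformly within $Cm^{-\beta}$ of a step kernel whose matrix $G$ has entries bounded by $M$.

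Give the $k$th interval the vector $\frac12(\mathbf e_k+G_k,\ \mathbf e_k-G_k)$, where $\mathbf e_k$ is a coordinate vector and $G_k$ is the $k$th row of $G$. The Krein products of these vectors, with signature $(m,m)$, are the entries of $G$. Their coordinates are at most $(1+M)/2$ in absolute value.

c) Use such a partition with $m$ intervals, and let $\bar{\mathcal I}$ be the risk with block-averaged weights. The block average $\bar K$ of any $K\in\mathcal C$ is positive semidefinite. By Jensen's inequality and the lower bound on the weights,

$$\mathcal I_n[\bar K]=\bar{\mathcal I}[\bar K]\le\bar{\mathcal I}[K]\le(1+Cm^{-\beta})\,\mathcal I_n[K].$$

A best positive semidefinite step kernel exists by coercivity, and its excess risk is thus at most $Cm^{-\beta}$. Call its matrix $G$.

Setting row and column $k$ of $G$ to zero preserves positive semidefiniteness. By optimality, that row and column contribute at most $C/m$ to the risk. The diagonal block alone contributes at least $cG_{kk}/m^2$. Hence $G_{kk}\le Cm$.

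For $m\le d$, write $G$ as the Gram matrix of $m$ vectors in $\mathbb R^d$, and apply a uniformly random rotation. Each coordinate exceeds $A$ in absolute value with probability at most $2e^{-cd/m}$. Take $m=\lfloor c'd/\log d\rfloor$ with $c'$ small. A union bound shows that some rotation puts every vector in $[-A,A]^d$. This proves the claim for large $d$, and it is trivial for bounded $d$.

d) In the definite case, run the argument of c) on the original partition. There is no averaging error, so it yields an exact minimizer of rank at most $\kappa$ with bounded entries. Now apply a). In the Krein case, the construction in b) is exact. ∎

*Proof of Proposition 8.* The function $z\mapsto(2-2z)e^{4z}$ is at most $e^3/2<11$ on $[-1,1]$, and at least $4e^{-4}>1/14$ on $[-1,0]$. Hence $W>1/12-1/20>0$ everywhere. Where $\cos t\le0$ we have $W<14/15+1/20<1$, and elsewhere $W<P\le1$. By continuity, $W$ is bounded away from $0$ and $1$.

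For uniform vertex sampling, $g$ is constant and $g_1=gW$. So $\Lambda:=gP-g_1=(g/20)\cos t$ is positive semidefinite. Also $P=\sigma(F)$ almost everywhere, where

$$F(t)=-\log(2-2\cos t)-4\cos t=-2\cos t+2\sum_{k\ge2}\frac{\cos kt}k .$$

Let $\Phi_N$ be the Fejér kernel, and put $K_N=\Phi_N*F+\Phi_N$. Its Fourier coefficients are $\widehat\Phi_N(k)(\widehat F(k)+1)$. They are nonnegative and vanish at $k=\pm1$. Hence $K_N\in\mathcal C$ and $\int\Lambda K_N=0$.

The derivative of $y\mapsto\operatorname{kl}(P,y)$ lies in $[-1,1-P]$, and $\Phi_N\ge0$. Therefore

$$\int\operatorname{kl}(P,K_N)\le\|\Phi_N*F-F\|_1+\int(1-P)\Phi_N\longrightarrow0,$$

because $P$ is continuous and equals $1$ at $t=0$. By (7), $\mathcal I_n^*=\int g\operatorname{Ent}(P)$, and so $P_n^*=P$.

By Proposition 1, a minimizer would have to equal $F$. But $\int\Lambda F=-g/20<0$, whereas $\int\Lambda K\ge0$ on the closure of $\mathcal C$. So there is no minimizer.

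Finally, suppose that $\operatorname{Av}[|\widehat\Theta-K'|]=o_p(1)$. Theorem 7, Proposition 3c) (whose proof works for every $A>0$) and the law of large numbers for U-statistics force $\sigma(K')=P$, so $K'=F$. Then $\operatorname{Av}[\Lambda\widehat\Theta]\to-g/20$ in probability. This contradicts Lemma 14, since $d/n\to0$. ∎
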